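# Spontaneous Localization in Regularized LS Reconstruction with Concatenated Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concatenation of $T$ independent Haar orthogonal matrices has the same singular values as a random row-orthogonal matrix of equal size. For a source with uniform sparsity, the replica equations assign the two ensembles the same reconstruction error for any separable regularizer. For strongly convex regularizers this equivalence is a theorem. We ask whether it survives without convexity, and prove that it fails for every $T\ge2$.

We give an even, separable cost that is non-decreasing in $|x|$, together with an IID source, and determine the phase diagram of both ensembles to any prescribed accuracy. The recovery threshold of rotationally invariant matrices can be placed arbitrarily close to the optimal value $1/T$. That of the $T$-orthogonal matrix is then smaller by the factor $1-1/T$. The cause is a spontaneous breaking of the symmetry between the bases: the reconstruction is nearly empty in one block and dense in all the others. Without monotonicity the gap can be maximal, even for a Bernoulli–Gaussian source.

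## I. Introduction

Let a sparse vector $x^0\in\mathbb R^N$ be observed as

$$y=Ax^0+\sigma w,\tag{1}$$

where $A\in\mathbb R^{M\times N}$ and $w$ is standard Gaussian. Regularized least-squares (LS) reconstruction returns

$$\hat x\in\arg\min_{x}\Big\{\frac1{2\lambda}\|y-Ax\|^2+c(x)\Big\},\qquad c(x)=\sum_{j=1}^Nc(x_j).\tag{2}$$

For $\lambda=0$ we read (2) as the constrained problem

$$\min_x\ c(x)\quad\text{s.t.}\quad Ax=y.\tag{3}$$

Vehkaperä, Kabashima and Chatterjee [1] studied (2) for rotationally invariant matrices and for the $T$-orthogonal matrix $[O_1\ \cdots\ O_T]$. They found that the $T$-orthogonal and row-orthogonal ensembles differ when the $T$ blocks of the source have different densities, and agree when the densities are equal.

The agreement is obtained by giving all blocks the same order parameters [1, Remark 5]. That step involves neither the cost nor the amplitude distribution [1, Remark 4]. A symmetric problem can, however, have asymmetric minimizers. This leads to the question of the present paper: *can regularized LS single out one of the bases when the source, the matrix and the cost treat them all alike?*

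### A. Brief Literature Review

The replica method gives the mean square error (MSE) of (2) for IID matrices [2] and for rotationally invariant ones [3]. Non-convex costs may require replica symmetry breaking [4]. For convex costs, rigorous results in the rotationally invariant case are given in [5].

Such formulas often extend beyond the ensembles for which they were derived. Among matrices with IID entries, universality of the optimal cost follows from the Lindeberg principle, which does not rely on convexity [6]. Many structured matrices show the Gaussian $\ell_1$ threshold in experiments [7]. A recent criterion for this threshold covers both Haar row spaces and unions of Haar bases [8].

### B. Related Prior Work

The equivalence under uniform sparsity was derived by the replica method for noise-free $\ell_1$-recovery in [9]. It was extended to noisy measurements in [1] and to further block constructions in [10].

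The closest rigorous result is the spectral universality theorem of Dudeja, Sen and Lu [11]. For an IID source and a strongly convex separable cost, it shows that the limiting MSE depends only on the spectrum, provided the right singular vectors are sufficiently generic. Both ensembles belong to their class. They also prove universality for a fixed number of steps of general first-order methods. Global minimizers of non-convex problems are not covered.

Two related phenomena are known for spin glasses. Special deterministic orthogonal matrices can have crystalline ground states that random ones lack [12]. Balanced multi-species models have free energy at least that of an associated one-species model, with equality in several cases [13]. The effect found here occurs for Haar matrices and involves no arithmetic structure.

Our proofs use three known ideas. The first is to rewrite a vector from one basis in another, as in [14]. The second is the covering argument of [15]. The third is stable inversion on a union of subspaces, as in [16].

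### C. Contribution and Summary of Results

Fix $T\ge2$ and $\rho_*\in(0,1/T)$. We construct a monotone cost, namely a zero-norm plus a convex polynomial, capped at a constant. We pair it with a Gaussian mixture amplitude distribution. Up to an arbitrarily small error, the following holds.

- Rotationally invariant matrices have recovery threshold $\rho_*$. The $T$-orthogonal matrix has threshold $(1-1/T)\rho_*$.
- Between these thresholds, Gaussian and row-orthogonal matrices give MSE $O(\sigma^2)$. The $T$-orthogonal matrix has an error floor that no choice of $\lambda$ removes.
- Above its threshold, the $T$-orthogonal reconstruction empties exactly one block. We compute the MSE of both ensembles in the failure phase.

We then drop monotonicity and allow a general amplitude density, including the Gaussian one used in [1]. There are costs for which rotationally invariant matrices succeed almost up to density $1/T$, while the $T$-orthogonal matrix fails at every density.

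Convexity therefore cannot be removed from spectral universality. The costs are designed for this purpose, and we make no claim that standard non-convex penalties behave in the same way.

### D. Notation and Paper Outline

We write $\|x\|$ for the Euclidean norm, $\|x\|_0$ for the number of non-zero entries, and $1(\cdot)$ for an indicator. A vector $x\in\mathbb R^{TM}$ has blocks $x_1,\dots,x_T\in\mathbb R^M$. The indices $t,r$ refer to blocks and $j$ to entries. The empirical distribution of the entries of $x$ is $\operatorname{emp}(x)$, and $W_2$ is the quadratic Wasserstein distance. "Whp" means with probability tending to one as $M\to\infty$, all other parameters being fixed.

Section II defines the model and Section III states the main result. Section IV explains the mechanism and treats general amplitudes. Section V concludes. The proofs are in Appendices A and B, and two random matrix estimates are proved in Appendix C.

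## II. Problem Formulation and Methods

Let $N=TM$, and let $A$, $x^0$ and $w$ be independent. The entries of $x^0$ are IID with distribution $(1-\rho)\delta_0+\rho\pi$, so the sparsity is uniform. We put $\mathsf{mse}=\|\hat x-x^0\|^2/N$.

**Definition 1.** We consider two setups.

1. In the *$T$-orthogonal setup*, $A=A_0=[O_1\ \cdots\ O_T]$, where the $O_t$ are independent $M\times M$ Haar matrices.
2. In the *rotationally invariant setup*, $A=\Sigma A_0$. Here $A_0$ is $\sqrt T$ times the first $M$ rows of an $N\times N$ Haar matrix, and $\|\Sigma^{-1}\|$ is whp bounded by a constant.

The row-orthogonal ensemble is the second setup with $\Sigma=I$. The standard Gaussian and geometric ensembles of [1] are also included. In both setups $A_0A_0^{\mathsf T}=TI$.

**Definition 2.** Fix $\rho_*\in(0,1/T)$ and put $\gamma=(1-\rho_*)/3$. For $L\ge3$ and large $b$, the *capped cost* is

$$c(x)=\min\{\phi(x),\Gamma\},\qquad \phi(x)=1(x\ne0)+(L-6\gamma)x^2+\gamma x^4,\qquad \Gamma=\frac{Lb^2}{T-1}.\tag{4}$$

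The associated amplitude distribution is

$$\pi=(1-p)\,\mathcal N(0,b^{-4})+\frac p2\,\mathcal N(b,b^{-4})+\frac p2\,\mathcal N(-b,b^{-4}),\qquad p=\frac{T^2}{\rho_*b^2}.\tag{5}$$

Entries drawn from the last two components are called *outliers*.

*Remark 1.* The cost (4) is even, vanishes only at zero, and is non-decreasing in $|x|$. A change of scale gives $\pi$ unit variance. Minimizers of (2) and (3) exist. Indeed, once the set of entries charged $\Gamma$ is fixed, those entries can be eliminated by a projection, and the remaining problem is lower semicontinuous and coercive.

Our method rests on the matrix

$$J=\frac{A_0^{\mathsf T}A_0-I}{T-1},$$

which satisfies

$$A_0J=A_0,\qquad (T-1)J^2=I+(T-2)J,\qquad \|J\|=1.\tag{6}$$

Thus a component $v$ of a signal can be replaced by $Jv$ without changing the measurements. For sparse $v$, the entries of block $t$ of $Jv$ will be shown to look Gaussian with variance

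$$s_t(v)=\begin{cases}\dfrac{\|v\|^2}{(T-1)N}&\text{(rotationally invariant)},\\[2ex]\dfrac{\sum_{r\ne t}\|v_r\|^2}{(T-1)^2M}&\text{($T$-orthogonal)}.\end{cases}\tag{7}$$

The sum $\sum_ts_t(v)=T\|v\|^2/((T-1)N)$ is the same in both setups. Only its division among the blocks differs.

## III. Results for the Capped Cost

### A. Analytical Results

One integer distinguishes the two setups. Define

$$T_c=\begin{cases}T&\text{(rotationally invariant)},\\T-1&\text{($T$-orthogonal)},\end{cases}\qquad\qquad \rho_c=\frac{T_c}{T}\,\rho_*.$$

**Proposition 1.** Let $T\ge2$, $\rho_*\in(0,1/T)$ and $\epsilon\in(0,1/2)$. In Definition 2, choose first $L$ and then $b$ sufficiently large, with the same values for both setups. Then there are constants $\eta,\lambda_0,C>0$ such that, for $0\le\lambda\le\lambda_0$ and $\sigma^2\le\eta\lambda$, whp every minimizer $\hat x$ has the following properties.

1. If $\rho\le\rho_c-\epsilon$, then $\mathsf{mse}\le C\lambda$. In particular, $\hat x=x^0$ when $\sigma=\lambda=0$.
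2. If $\rho\ge\rho_c+\epsilon$, then $|\mathsf{mse}-T_c|\le\epsilon$. Exactly $T_c$ blocks of $\hat x$ have at least $(1-\epsilon)M$ non-zero entries. The remaining block, if there is one, has at most $\epsilon M$.

A lower bound also holds without the restrictions on $\lambda$ and $\sigma$.

3. If $\rho\ge\rho_c+\epsilon$, then whp every minimizer has $\mathsf{mse}\ge b^{-12}$, simultaneously for all $\lambda\ge0$ and $\sigma\ge0$.

*Proof:* See Appendix A.

*Remark 2.* The $T$-orthogonal model is invariant under permutations of the blocks. If ties are broken symmetrically, each block is the empty one in part 2 with probability tending to $1/T$.

### B. Examples

**Example 1.** Take $T=2$ and $\rho_*=0.49$. Up to $\epsilon$, the noise-free phase diagram is as follows.

| Density | Rotationally invariant | 2-orthogonal |
|---|---|---|
| $\rho<0.245$ | exact recovery | exact recovery |
| $0.245<\rho<0.49$ | exact recovery | $\mathsf{mse}=1$, support in one block |
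| $\rho>0.49$ | $\mathsf{mse}=2$, full support | $\mathsf{mse}=1$, support in one block |

The source power is approximately $4\rho/\rho_*$. In the middle range the error is therefore between one quarter and one half of the source power. The reconstruction has the localized sparsity pattern studied in [1], although the source is uniform.

**Example 2.** Let $\rho$ lie between the two thresholds, at distance at least $\epsilon$ from each, and let $\sigma\to0$. With $\lambda=\sigma^2/\eta$, the standard Gaussian ensemble has $\mathsf{mse}=O(\sigma^2)$. By part 3, the $T$-orthogonal error stays bounded away from zero even with the best $\lambda$. The Gaussian ensemble, which was the worse of the two in the experiments of [1], is here better by an unbounded factor.

*Remark 3.* The gap does not depend on the discontinuity of $c$. For $\lambda>0$, let

$$c_\lambda(x')=\min_x\Big\{c(x)+\frac T{2\lambda}(x-x')^2\Big\}.$$

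This cost is even, monotone in $|x'|$ and Lipschitz. Since $\min\{\|d\|^2:A_0d=r\}=\|r\|^2/T$, problem (3) with cost $c_\lambda$ is equivalent to (2) with matrix $A_0$ and cost $c$. For $\sigma=0$, corresponding minimizers satisfy $\|x'-\hat x\|^2\le2\lambda c(x^0)/T=O(\lambda N)$. Hence the same MSE gap occurs for $c_\lambda$ when $\lambda$ is small.

## IV. Extensions and a Sketch of the Derivation

### A. Sketch of the Analysis

This subsection is only a guide to the proof. The true signal pays $\Gamma$ for each outlier and about $\rho N$ for its small entries. A competitor can remove some outliers, forming a sparse vector $v$, and add $Jv$ instead. It saves $L\|v\|^2/(T-1)$ and pays $L\|Jv\|^2$. By (6), these amounts nearly cancel. Any other way of replacing $v$ pays an extra $L$ times its squared distance from $Jv$.

For large $L$, block $t$ of the competitor therefore looks like $\sqrt{s_t}\,G$, with $G$ standard Gaussian. If $s_t>0$, the remaining cost per entry is

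$$1+\gamma\,\mathsf E[s_t^2G^4-6s_tG^2]=\rho_*+(1-\rho_*)(s_t-1)^2.$$

In the rotationally invariant setup all $s_t$ are equal, so the best competitor pays $\rho_*N$.

In the $T$-orthogonal setup, the competitor can take all the removed outliers from one block. That block has $s_t=0$, because its columns are mutually orthogonal. Its small entries can also be moved to the other blocks, which are dense already. The competitor then pays for only $T-1$ blocks.

The saddle-point equations in [1] allow different order parameters in different blocks. Proposition 1 shows that equating them is an additional ansatz, which uniform sparsity alone does not justify.

### B. General Amplitude Distributions

Outliers in the source are needed only to keep the cost monotone. Without that requirement, the gap can be made as large as possible.

**Proposition 2.** Let $T\ge2$ and $\bar\rho\in(0,1/T)$. Let $\pi$ have a density, unit second moment and finite fourth moment. There is an even, non-negative, lower semicontinuous separable cost for which the noise-free problem (3) behaves as follows.

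1. In the rotationally invariant setup, for every $\rho\le\bar\rho$, whp $x^0$ is the unique minimizer.
2. In the $T$-orthogonal setup, for every $\rho\in[0,1]$, whp $x^0$ is not a minimizer.

*Proof:* See Appendix B.

## V. Conclusions

Under uniform sparsity, the $T$-orthogonal and row-orthogonal ensembles are not equivalent for general separable regularization. A monotone cost can separate their recovery thresholds by the factor $1-1/T$. A non-monotone cost can make one ensemble nearly optimal while the other fails at every density. In both constructions, a competitor that treats one basis differently from the rest is cheaper than anything a rotationally invariant matrix allows.

The results concern global minimizers, and the constants $L$ and $b$ were not optimized. For the plain zero-norm, (8) below gives exact noise-free recovery in both setups whenever $\rho<1/T$. We do not know whether the two ensembles have the same noisy zero-norm MSE. We also do not know whether some separable cost gives the $T$-orthogonal ensemble the higher threshold under uniform sparsity.

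## Appendix A: Analysis of the Capped Cost

The constants are chosen in the order $\eta,L,b,\lambda_0$, after which $M\to\infty$. Constants in $O(\cdot)$ do not depend on $b$ or $M$. We write $o_b(1)$ for a quantity whose modulus is whp bounded by a deterministic function of $b$ that tends to zero as $b\to\infty$. Put $\rho_1=(\rho_*+1/T)/2$.

The next two lemmas hold in both setups and are proved in Appendix C.

**Lemma 1.** For every $\omega>0$ there is $\delta>0$ such that, whp, every $v$ with $\|v\|_0\le\delta N$ satisfies

$$|v^{\mathsf T}Jv|\le\omega\|v\|^2,\qquad \max_t\,W_2\big(\operatorname{emp}((Jv)_t),\,\mathcal N(0,s_t(v))\big)\le\frac{\omega\|v\|}{\sqrt N}.$$

**Lemma 2.** There is $K=K(T,\rho_1)$ with the following property. Take at most $4^N$ subspaces of $\mathbb R^N$, each of dimension at most $\rho_1N+1$, chosen independently of $A_0$. Then whp $\|h\|\le K\|A_0h\|$ for every $h$ in their union.

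Apply Lemma 2 to the subspaces spanned by $x^0$ and at most $\rho_1N$ coordinate vectors. Whp, for all $x$,

$$\|x\|_0\le\rho_1N\quad\Longrightarrow\quad\|x-x^0\|\le K\|A_0(x-x^0)\|.\tag{8}$$

### A. Lower Bound on the Cost

For $u,v\in\mathbb R^N$ define

$$D=\frac1N\Big(\sum_j\phi(u_j)-\frac{L\|v\|^2}{T-1}\Big),\qquad f_t=\frac{\|u_t\|_0}M,\qquad s_t=s_t(v).$$

Let $\psi(s)=\max\{2s-s^2,0\}$. Call block $t$ *loud* if $s_t\ge\eta$, and *quiet* otherwise.

**Lemma 3.** Let $\eta\in(0,1)$, and let $L$ be sufficiently large in terms of $\eta$ and $T$. For every $C_1$ there is $\delta>0$ such that the following holds whp. Whenever

$$\|v\|_0\le\delta N,\quad |u^{\mathsf T}v|\le\delta N,\quad\|A_0(u-v)\|^2\le\delta N,\quad\|u\|^2\le C_1N,\quad D\le2T+4,\tag{9}$$

we have:

(a) $\big|\,\|u-v\|/\sqrt N-(\sum_ts_t)^{1/2}\big|\le\eta$;

(b) each loud block of $u$ has at most $\eta M$ entries of modulus at most $\delta$;

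(c) $D\ge T^{-1}\sum_t[f_t-(1-\rho_*)\psi(s_t)]-2\eta$.

*Proof.* We start with a scalar fact. There is $d\in(0,1/2]$ such that, for all $s\ge0$ and all random variables $U$ whose law is within $W_2$-distance $d$ of $\mathcal N(0,s)$,

$$\mathsf E[U^4-6U^2]\ge-3\psi(s)-\eta.\tag{10}$$

For $s\ge9$ we have $\mathsf EU^2\ge6$, so the left side is non-negative by Jensen's inequality. For $s\le9$, suppose there were counterexamples with $d\to0$. Along a subsequence $s\to s_\infty$, and $U$ converges in law to $\mathcal N(0,s_\infty)$. The function $x^4-6x^2$ is continuous and bounded below. The lower limit of the left side is thus at least $3s_\infty^2-6s_\infty\ge-3\psi(s_\infty)$, a contradiction.

If also $s\ge\eta$, an optimal coupling with $\sqrt s\,G$ and Markov's inequality give

$$\mathsf P(|U|\le\sqrt d)\le\mathsf P(\sqrt s\,|G|\le2\sqrt d)+d\le2\sqrt{d/\eta}+d.\tag{11}$$

Decrease $d$ until the right side is at most $\eta$. Take $L$ so large that $\sqrt{T(2T+8)/L}\le d/2$.

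In the rest of the proof, $o(1)$ tends to zero with $\delta$, uniformly under (9), on the event of Lemma 1. For small $\delta$,

$$\|A_0v\|^2=\|v\|^2+(T-1)v^{\mathsf T}Jv\ge\|v\|^2/2.$$

Since $\|A_0v\|\le\sqrt T\|u\|+\sqrt{\delta N}$, it follows that $\|v\|^2=O(N)$. Then (6), (9) and Lemma 1 give

$$(T-1)u^{\mathsf T}Jv=(A_0u)^{\mathsf T}A_0v-u^{\mathsf T}v=\|v\|^2+o(1)N,$$

$$(T-1)\|Jv\|^2=\|v\|^2+o(1)N.$$

Consequently $\|u-Jv\|^2=\|u\|^2-\|v\|^2/(T-1)+o(1)N$, and

$$D=\frac LN\|u-Jv\|^2+\frac1T\sum_tf_t+\frac\gamma N\sum_j(u_j^4-6u_j^2)+o(1).\tag{12}$$

The third term is at least $-9\gamma\ge-3$, so $\|u-Jv\|^2\le(2T+8)N/L$. By Lemma 1 and the choice of $L$, each $\operatorname{emp}(u_t)$ is within distance $d$ of $\mathcal N(0,s_t)$.

Now (11) gives (b) if $\delta\le\sqrt d$. Substituting (10) in (12) gives (c). Finally,

$$\|Jv-v\|^2=\frac{T\|v\|^2}{T-1}+o(1)N=N\sum_ts_t+o(1)N,$$

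and $\|u-Jv\|\le\eta\sqrt N/2$. This proves (a). ∎

We record two consequences. For loud blocks, (b) gives $f_t\ge1-\eta$. For quiet blocks, $\psi(s_t)\le2\eta$. Since $\psi(s)=1-\min\{(s-1)^2,1\}$ and $\rho_*<1/2$,

$$D\ge\frac1T\sum_{t\text{ loud}}\Big(\rho_*+\frac12\min\{(s_t-1)^2,1\}\Big)+\frac1T\sum_{t\text{ quiet}}f_t-4\eta.\tag{13}$$

Next suppose that fewer than $T_c$ blocks are loud. In the rotationally invariant setup, all blocks are then quiet. In the $T$-orthogonal setup, two blocks $t\ne t'$ are quiet, and (7) gives $s_r\le s_t+s_{t'}<2\eta$ for every $r$. In both setups, therefore,

$$\text{fewer than }T_c\text{ loud blocks}\quad\Longrightarrow\quad D\ge\|u\|_0/N-6\eta.\tag{14}$$

### B. Construction of a Competitor

Write $x^0=bz+e$, where $z\in\{0,\pm1\}^N$ marks the outliers. Let $\Omega$ be the support of $z$. Whp $\|e\|\le2b^{-2}\sqrt N$. In each block, the fraction of outliers converges in probability to $\rho T^2/(\rho_*b^2)$. Define the excess cost

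$$\Delta(x)=\frac{c(x)-\Gamma|\Omega|}N.$$

Let $\phi^+$ and $c^+$ be obtained from (4) by replacing $1(x\ne0)$ with $1$. Then $c\le c^+$. The function $c^+$ is constant for $|x|\ge(\Gamma/\gamma)^{1/4}$, so its Lipschitz constant is $O(b^{3/2})$. A perturbation of norm $O(b^{-2})\sqrt N$ therefore changes $\sum_jc^+(x_j)$ by $o_b(1)N$. Applying this on the support of $x^0$ gives

$$\Delta(x^0)\le\rho+o_b(1).\tag{15}$$

**Lemma 4.** Let $\rho\ge\rho_c$. Whp, for every $x$ with $\|x-bz\|\le3b^{-2}\sqrt N$ there is $x'$ such that $Ax'=Ax$ and $\Delta(x')\le\rho_c+o_b(1)$.

*Proof.* Choose a set $F\subset\Omega$, depending only on $x^0$, with

$$|F|=\lfloor(T-1)T_cM/b^2\rfloor.$$

In the $T$-orthogonal setup, choose $F$ inside block 1. This is possible whp, because the limiting fraction of outliers in each block is at least $T(T-1)/b^2$. Let $v$ equal $bz$ on $F$ and zero elsewhere. Note that $\Gamma|F|/M\to LT_c$.

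*Rotationally invariant setup.* Put $x'=x+(J-I)v$. We have

$$Jv=\beta v+R\Theta,\tag{16}$$

where $\beta=v^{\mathsf T}Jv/\|v\|^2$ and $\Theta$ is uniform on the unit sphere of $v^\perp$. Here $\beta\to0$ and, by (6), $R^2/N\to1$ in probability. For fixed $b$ the entries of $v$ are bounded. Hence the second and fourth empirical moments of $Jv$ converge to $1$ and $3$.

*$T$-orthogonal setup.* Let $d$ equal $x-bz$ on block 1 and zero elsewhere, and put $x'=x+(J-I)(v+d)$. The diagonal blocks of $J$ vanish, so $x'_1=bz_1-v_1$. This block costs at most $\Gamma$ for each of its remaining outliers and nothing else. For $t\ge2$, the vector $(Jv)_t=O_t^{\mathsf T}O_1v_1/(T-1)$ is uniform on a sphere of squared radius asymptotic to $M$. Its second and fourth empirical moments again converge to $1$ and $3$.

In both setups $Ax'=Ax$ by (6). On the $T_c$ blocks where $Jv$ is non-zero, $x'$ differs from $bz-v+Jv$ by a vector of norm $O(b^{-2})\sqrt N$. On those blocks, replace $c$ by $c^+$ and remove this perturbation. Then bound each cost by $\Gamma$ on $\Omega\setminus F$ and by $\phi^+((Jv)_j)$ elsewhere. Since $1+(L-6\gamma)+3\gamma=L+\rho_*$,

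$$c(x')\le\Gamma(|\Omega|-|F|)+T_cM(L+\rho_*)+o_b(1)N.$$

The terms containing $L$ cancel, which proves the claim. ∎

### C. Proof of Proposition 1

Choose $\eta$ small in terms of $T$, $\rho_*$ and $\epsilon$. In particular, require $6\eta<\min\{\epsilon,\rho_*/T\}$ and $\rho_*+9\eta\le\rho_1$. Take $L$ as in Lemma 3.

*Part 3.* For any $\lambda$ and $\sigma$, a minimizer $\hat x$ also minimizes $c$ over $\hat x+\ker A$. Suppose that $\mathsf{mse}<b^{-12}$. Then $\|\hat x-bz\|\le3b^{-2}\sqrt N$, and Lemma 4 gives $\Delta(\hat x)\le\rho_c+o_b(1)$.

We now bound $\Delta(\hat x)$ from below. At most $36b^{-6}N$ indices in $\Omega$ have $|\hat x_j|<b/2$. For large $b$, each of the other indices in $\Omega$ costs $\Gamma$.

The density of $\pi$ is at most $0.4b^2$, so whp at most $N/b$ indices have $0<|x_j^0|\le b^{-3}$. At most $b^{-6}N$ indices have both $|x_j^0|>b^{-3}$ and $\hat x_j=0$. Every non-zero entry costs at least one, and $|\Omega|=O(N/b^2)$.

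These counts give $\Delta(\hat x)\ge\rho-o_b(1)$. For large $b$ this contradicts $\rho\ge\rho_c+\epsilon$.

*Reduction to Lemma 3.* Now let $\sigma^2\le\eta\lambda$. Whp $\|w\|^2\le N$. Comparing $\hat x$ with any $x'$ such that $Ax'=Ax^0$ gives

$$\frac1{2\lambda}\|y-A\hat x\|^2+c(\hat x)\le c(x')+\eta N,\tag{17}$$

where the first term is absent if $\lambda=0$. Take $x'=x^0$ or, when $\rho\ge\rho_c$, the competitor from Lemma 4 with $x=x^0$. For large $b$, (15) and Lemma 4 yield

$$\Delta(\hat x)\le\min\{\rho,\rho_c\}+2\eta.\tag{18}$$

Since $c(x^0)=O(N)$, (17) and the bound on $\|\Sigma^{-1}\|$ also give

$$c(\hat x)=O(N),\qquad\|A_0(\hat x-x^0)\|^2=O(\lambda N).\tag{19}$$

Let $H=\{j:\phi(\hat x_j)\ge\Gamma\}$. Let $u$ equal $\hat x$ outside $H$ and zero on $H$, and put $v=u-\hat x+bz$. By (19),

$$|H|=O(N/b^2),\qquad\|u\|^2=O(N),\qquad\|u\|_4^4=O(N).$$

The vector $v$ is supported on $\Omega\cup H$ and equals $bz$ outside $H$. Hölder's inequality gives

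$$|u^{\mathsf T}v|\le b\,|\Omega|^{3/4}\|u\|_4=O(b^{-1/2})N.$$

Also $u-v=\hat x-x^0+e$. Finally, $\|v\|^2\ge b^2|\Omega\setminus H|$, so

$$D\le\frac1N\Big(\sum_j\phi(u_j)-\Gamma|\Omega\setminus H|\Big)\le\Delta(\hat x).\tag{20}$$

Thus (9) holds with $C_1$ independent of $b$, once $b$ is large and $\lambda_0$ is small.

*Fewer than $T_c$ loud blocks.* In this case (14), (18) and (20) give

$$\|\hat x\|_0\le\|u\|_0+|H|\le(\rho_*+9\eta)N\le\rho_1N.$$

Then (8) and (19) give $\mathsf{mse}\le C\lambda$.

*Part 1.* If at least $T_c$ blocks were loud, (13) would give $D\ge\rho_c-4\eta>\rho+2\eta$. This contradicts (18) and (20). Hence the preceding case applies.

*Part 2.* Decrease $\lambda_0$ so that $C\lambda_0<b^{-12}$. Part 3 then excludes the case of fewer than $T_c$ loud blocks. Since $D\le\rho_c+2\eta$ and $6\eta<\rho_*/T$, inequality (13) shows that exactly $T_c$ blocks are loud. It also gives

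$$\min\{(s_t-1)^2,1\}\le12T\eta\quad(t\text{ loud}),\qquad f_t\le6T\eta\quad(t\text{ quiet}).$$

For small $\eta$, the support statements follow from these bounds, Lemma 3(b) and $|H|=o_b(1)N$. Moreover, $\sum_ts_t$ differs from $T_c$ by at most $\sqrt\eta$ times a constant depending only on $T$. Lemma 3(a) and $\hat x-x^0=u-v-e$ now give $|\mathsf{mse}-T_c|\le\epsilon$. ∎

## Appendix B: Analysis of General Amplitude Distributions

Fix $\rho_*\in(\bar\rho,1/T)$, and keep $\phi$, $\Gamma$ and $\rho_1$ as above. Put $B=4T(2T+5)$ and $\theta=1/B$. Choose $\eta\le1/6$ so that

$$(2T+7)\eta<\rho_*-\bar\rho,\qquad(\sqrt{T\eta}+\eta)^2\le\frac{\theta^2}{4T}.\tag{21}$$

Take $L$ as in Lemma 3, and then take $b$ large. We multiply the source by $b^{-2}$, which amounts to rescaling the argument of the cost. With $a=b^{-1/2}$, define

$$\tilde c(x)=\begin{cases}-\Gamma,&|x|=b,\\-2T,&|x|=a,\\\phi(x)+B\cdot1(b^{-1}<|x|<\theta),&\text{otherwise}.\end{cases}$$

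This function is even, coercive and lower semicontinuous. Adding $\Gamma$ makes it non-negative without changing the minimizers. Since $\pi$ has a density and a finite fourth moment, whp

$$\|x^0\|\le2b^{-2}\sqrt N,\qquad0\le\tilde c(x^0)\le(\rho+\eta)N.\tag{22}$$

### A. $T$-Orthogonal Setup

Let $q\in\mathbb R^M$ have $\lfloor(T-1)^2M/b^2\rfloor$ entries equal to $b$ and all other entries equal to $a$. Define

$$x_1'=q,\qquad x_t'=x_t^0+\frac{O_t^{\mathsf T}O_1(x_1^0-q)}{T-1}\quad(t\ge2).$$

Then $Ax'=Ax^0$. Given $x^0$, the vector added to $x_t^0$ is uniform on a sphere of squared radius $(1+o_b(1))M$. The second and fourth empirical moments of $x'_t$ are therefore $1+o_b(1)$ and $3+o_b(1)$.

The limiting empirical law of $x'_t$ is a convolution with a Gaussian of variance $1+o_b(1)$, so its density is less than $1/2$. Whp, at most $\theta M$ of its entries lie in $(-\theta,\theta)$. Since $B\theta=1$,

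$$\frac{\tilde c(x')}M\le-L(T-1)-2T+(T-1)(L+\rho_*+1)+o_b(1)<0.$$

By (22), $x^0$ is not a minimizer.

### B. Rotationally Invariant Setup

Let $\rho\le\bar\rho$. Suppose that $Ax=Ax^0$ and $\tilde c(x)\le\tilde c(x^0)$. We show that $x=x^0$.

Write $x=u-v$, where $-v$ contains the entries of modulus $b$ and $u$ contains the others. Let $W$ be the set of entries of modulus $a$. Let $n$ count the entries outside $W$ whose modulus lies in $(b^{-1},\theta)$. Since $\phi(a)\le2$, (22) implies

$$D+\frac{Bn}N\le\rho+\eta+(2T+2)\frac{|W|}N\le2T+4.\tag{23}$$

Apply Lemma 2 to the lines spanned by vectors in $\{0,\pm1\}^N$. This gives

$$\|v\|\le K\|A_0v\|\le K\sqrt T\,(\|u\|+\|x^0\|).$$

Also $\sum_j\phi(u_j)\ge\gamma\|u\|^4/N$. Together with $D\le2T+4$, these inequalities force $\|u\|^2+\|v\|^2=O(N)$. Hence $\|v\|_0=O(N/b^2)$. Since $u^{\mathsf T}v=0$ and $A_0(u-v)=A_0x^0$, Lemma 3 applies for large $b$. We may also assume that $a\le\delta$.

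Suppose the blocks are loud. Then Lemma 3(b) gives $|W|\le\eta N$, and (13) gives $D\ge\rho_*-4\eta$. This contradicts (21) and (23).

All blocks are therefore quiet. By (14), $D\ge-1$, so (23) gives $n\le N/(4T)$. By Lemma 3(a) and (21), at most $N/(4T)$ entries of $x$ have modulus at least $\theta$.

Let $h$ be the restriction of $x$ to the entries of modulus greater than $b^{-1}$. It lies in a subspace spanned by at most $N/(2T)$ coordinate vectors and one $\{0,\pm1\}$-vector supported on the other coordinates. There are at most $4^N$ such subspaces. Lemma 2 gives

$$a\sqrt{|W|}\le\|h\|\le K\|A_0h\|\le K\sqrt T\big(\|x^0\|+b^{-1}\sqrt N\big).$$

Thus $|W|=O(N/b)$. Returning to (14) and (23), we obtain

$$\|x\|_0\le(\rho+7\eta+o_b(1))N\le\rho_1N.$$

Now (8) gives $x=x^0$. ∎

## Appendix C: Useful Random Matrix Estimates

### A. Proof of Lemma 1

By homogeneity we may take $\|v\|^2=N$. First fix $v$ and a tolerance $\omega'>0$. Each estimate in the next three paragraphs fails with probability exponentially small in $N$, uniformly in $v$.

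In the $T$-orthogonal setup, the vectors $O_rv_r$ are independent and uniform on spheres. Their pairwise inner products are at most $\omega'N$ in modulus. This bounds $v^{\mathsf T}Jv$ and shows that $\|(Jv)_t\|^2/M=s_t(v)+O(\omega')$. Given the other blocks,

$$(Jv)_t=\frac1{T-1}\,O_t^{\mathsf T}\sum_{r\ne t}O_rv_r$$

is uniform on a sphere.

In the rotationally invariant setup, $\|A_0v\|^2/(TN)$ has distribution $\mathrm{Beta}(M/2,(N-M)/2)$. This concentrates exponentially at $1/T$, so $|v^{\mathsf T}Jv|\le\omega'N$. Invariance under the rotations that fix $v$ gives (16), with $|\beta|\le\omega'$. By (6), $R^2/N=1/(T-1)+O(\omega')$.

Represent each uniform direction as a normalized Gaussian vector, projected on $v^\perp$ in the second setup. In both setups we obtain a standard Gaussian $g\in\mathbb R^M$ with

$$\big\|(Jv)_t-\sqrt{s_t(v)}\,g\big\|=O(\sqrt{\omega'M}).$$

The function $g\mapsto W_2(\operatorname{emp}(g),\mathcal N(0,1))$ is $M^{-1/2}$-Lipschitz, and its mean tends to zero. By Gaussian concentration it is at most $\omega'$.

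Choose $\omega'$ small. For each fixed $v$ and large $N$, both inequalities of the lemma then hold with $\omega/2$ in place of $\omega$, except with probability $e^{-\kappa N}$. Here $\kappa=\kappa(T,\omega)>0$.

It remains to make the estimate uniform. Recall that $\|J\|=1$, and note that $\sqrt{s_t(v)}$ is a seminorm bounded by $\|v\|/\sqrt M$. Hence $v^{\mathsf T}Jv/N$ and the Wasserstein distances are $O(N^{-1/2})$-Lipschitz on the sphere $\|v\|^2=N$. It suffices to check them on a net of the sparse vectors of size at most

$$\binom N{\lfloor\delta N\rfloor}(C_T/\omega)^{\delta N},$$

where $C_T$ depends only on $T$. For small $\delta$ this is less than $e^{\kappa N/2}$. A union bound completes the proof. ∎

### B. Proof of Lemma 2

Below, $C_T$ denotes a constant that depends only on $T$ and may change from line to line. We claim that, for a fixed unit vector $h$ and $0<r\le1$,

$$\mathsf P(\|A_0h\|\le r)\le C_T^N\,r^{M-1}.\tag{24}$$

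In the rotationally invariant setup, integrating the Beta density gives the bound $2^Nr^M$.

In the $T$-orthogonal setup, some block has $R=\|h_t\|\ge T^{-1/2}$. Condition on the other blocks. Then $O_th_t$ is uniform on a sphere of radius $R$ and must lie in a given ball of radius $r$. For $r<R$, that ball cuts out a cap of normalized area at most $(r/R)^{M-1}$. For $r\ge R$ the same bound is trivial. This proves (24).

Take an $r$-net of the unit sphere of each subspace, with at most $(3/r)^{\rho_1N+1}$ points. By (24), the probability that some net point has $\|A_0h\|\le2\sqrt T\,r$ is at most

$$C_T^N\,r^{(1/T-\rho_1)N-2}.$$

Since $\rho_1<1/T$, this tends to zero for a sufficiently small fixed $r$. On the complementary event, $\|A_0\|=\sqrt T$ implies $\|A_0h\|\ge\sqrt T\,r$ for every unit vector in the union. We may take $K=1/(\sqrt T\,r)$. ∎
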